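\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\ME}{\mathcal{ME}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\begin{frontmatter}

\title{A short proof that a meta-elliptical copula determines its generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

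\begin{abstract}
A meta-elliptical copula is built from a correlation matrix $\Sig$ and a density generator $g$.
By means of a second-order differential equation, Derumigny and Fermanian showed that a regular normalized generator is identifiable when $\Sig$ is not the identity.
We prove their theorem in a few lines and under weaker assumptions: iterating the conditional median curve of the copula gives an explicit formula for the marginal quantile function.
A second, independent argument shows that every generator is identifiable up to scale, for every positive definite $\Sig$, the identity included.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Elliptical distributions keep the ellipsoidal contours of a Gaussian density and leave its radial profile free~\cite{cambanis}.
Let $d\geq 2$, and let $\Sig=[\Sigma_{i,j}]$ be a $d\times d$ correlation matrix. All correlation matrices in this paper are positive definite.
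A \emph{generator} is a measurable map $g:[0,\infty)\to[0,\infty]$ such that $\int_{\Rb^d} g(\|\z\|^2)\,d\z=1$.
We write $\X\sim\Ec_d(\zero,\Sig,g)$ when $\X$ has the density
\begin{equation}
 \x\mapsto |\Sig|^{-1/2}\, g\big(\x^\top\Sig^{-1}\x\big),\qquad \x\in\Rb^d.
 \label{density}
\end{equation}
Each component of $\X$ then has the even density
\begin{equation*}
 f_g(x)=\int_{\Rb^{d-1}} g\big(x^2+\|\z\|^2\big)\,d\z
 =\frac{\pi^{(d-1)/2}}{\Gamma((d-1)/2)}\int_0^\infty g(x^2+s)\,s^{(d-3)/2}\,ds,
\end{equation*}
with cdf $F_g$ and quantile function $Q_g$.
The \emph{meta-elliptical copula} $\ME_d(\Sig,g)$ is the law of $\big(F_g(X_1),\dots,F_g(X_d)\big)$. Equivalently,
\begin{equation}
 \Ub\sim\ME_d(\Sig,g)\quad\Longleftrightarrow\quad
 \vec Q_g(\Ub):=\big(Q_g(U_1),\dots,Q_g(U_d)\big)\sim\Ec_d(\zero,\Sig,g).
 \label{sklar}
\end{equation}

\medskip

The dependence properties of these copulas are studied in~\cite{abdous,fang}, and the problem of estimating $g$ is raised in~\cite{genest}.
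That problem only makes sense if the copula determines $g$, up to an unavoidable change of scale.
Abdous et al.~\cite{abdous} obtained a uniqueness result in the Gaussian case.
The general identifiability theorem is due to Derumigny and Fermanian~\cite[Proposition~3]{DF}, and concerns regular generators and $\Sig\neq\I_d$.
They differentiate the copula density, eliminate $g'$ to reach a nonlinear second-order equation for $F_g$, apply the Cauchy--Lipschitz theorem, extend uniqueness to the whole support, and then adapt the calculation to $d>2$.
We know of no other proof.
For $\Sig=\I_d$, they give a partial result under conditions at infinity~\cite[Proposition~4]{DF}.
They ask for these conditions to be weakened, and they conjecture that the restriction $g(0)>0$ can be dropped.

\medskip

Our proof rests on one observation. The conditional median of $X_j$ given $X_i=x$ is $\Sigma_{i,j}\,x$, and medians commute with increasing maps.
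So $Q_g$ linearizes a curve that can be read from the copula, and it is recovered by iterating that curve.
The ingredients are classical: the symmetry of elliptical conditional laws~\cite{cambanis}, the median regression curve of a copula~\cite{nelsen}, and Koenigs' limit formula for Schr\"oder's equation~\cite{koenigs}.
A similar iteration recovers an Archimedean generator from the diagonal of its copula; see~\cite{wysocki}, and~\cite{jimenez} for a related functional equation.
We are not aware of an earlier use of it for elliptical generators.

\medskip

Section~\ref{sec:median} gives the short proof of the theorem of Derumigny and Fermanian.
Section~\ref{sec:general}, which that proof does not use, removes all the assumptions on $g$ and covers $\Sig=\I_d$. This answers the two questions above.
Two standard facts about elliptical vectors are checked in the appendix.

\section{Identifiability through conditional medians}
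\label{sec:median}

Let $\Ub\sim\ME_d(\Sig,g)$ and $\X:=\vec Q_g(\Ub)$.
Let $a_g\in(0,\infty]$ be the smallest $a$ such that $g(t^2)=0$ for almost every $t>a$.
Then $F_g$ is an increasing homeomorphism from $(-a_g,a_g)$ onto $(0,1)$, with inverse $Q_g$, and $F_g(0)=1/2$.
Moreover, fix $i\neq j$ and write $\Sigma_{i,j}=\rho=\cos\alpha$, where $0<\alpha<\pi$.
There is a vector $\Z$ with density $g(\|\z\|^2)$ such that
\begin{equation}
 X_i=Z_1=R\cos\Theta,\qquad X_j=\rho Z_1+\sqrt{1-\rho^2}\,Z_2=R\cos(\Theta-\alpha).
 \label{planar}
\end{equation}
Here $0<R<a_g$ a.s., and the angle $\Theta$ is uniform modulo $2\pi$ and independent of $R$ (see the appendix).

\medskip

The correlation matrix raises no difficulty, since~(\ref{planar}) gives Sheppard's classical quadrant formula
\begin{equation}
 \Pb(U_i>1/2,\,U_j>1/2)=\Pb\big(\cos\Theta>0,\,\cos(\Theta-\alpha)>0\big)=\frac{\pi-\arccos\Sigma_{i,j}}{2\pi}\cdot
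 \label{quadrant}
\end{equation}
Thus the copula determines $\Sig$.
On the other hand, $\X$ and $\lambda\X$ have the same copula for every $\lambda>0$, and the generator of $\lambda\X$ is $t\mapsto\lambda^{-d}g(t/\lambda^2)$.
As in~\cite{DF}, we fix this scale by choosing $b\in(0,\infty)$ and imposing
\begin{equation}
 f_g(0)=b.
 \label{normalization}
\end{equation}

\begin{cond}
\label{cond}
We have $g(t^2)>0$ for almost every $t\in(0,a_g)$, and $f_g$ is continuous at zero.
\end{cond}

\begin{prop}
\label{prop:main}
Let $\Ub$ follow a meta-elliptical copula with correlation matrix $\Sig\neq\I_d$.
Suppose that $\Ub\sim\ME_d(\Sig_k,g_k)$ for $k\in\{1,2\}$, where $g_1$ and $g_2$ satisfy Condition~\ref{cond} and~(\ref{normalization}), with the same $b$.
Then $\Sig_1=\Sig_2$ and $g_1=g_2$ almost everywhere.
In particular $a_{g_1}=a_{g_2}=:a$, and if both generators are continuous on $[0,a^2)$, they agree at every point of this interval.
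\end{prop}

This contains~\cite[Proposition~3]{DF}.
There, $t\mapsto g_k(t^2)$ is assumed positive and differentiable for $|t|<a_{g_k}$ and zero for $|t|>a_{g_k}$, and $f_{g_k}$ is assumed finite and differentiable.
Hence Condition~\ref{cond} holds and the last sentence of Proposition~\ref{prop:main} applies.
The further differentiability and Lipschitz assumptions that~\cite{DF} places on the copula density are not needed.

\begin{example}
For $d=2$, the generators proportional to $t/(1+t^3)$ and to $t^2e^{-t^2}$ appear in the simulations of~\cite{DF}.
They vanish at zero, so they fall outside the theory of that paper. Both satisfy Condition~\ref{cond}, by dominated convergence.
\end{example}

\begin{proof}[\bf Proof of Proposition~\ref{prop:main}]
By~(\ref{quadrant}), $\Sig_1=\Sig_2=\Sig$. Choose $i\neq j$ with $\rho:=\Sigma_{i,j}\neq0$, and let $g$ be either $g_1$ or $g_2$.

In~(\ref{planar}), the conditional density of $(Z_2,\dots,Z_d)$ given $Z_1=x\in(-a_g,a_g)$ is proportional to $\z\mapsto g(x^2+\|\z\|^2)$.
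This map is even, and positive almost everywhere near the origin.
So the unique conditional median of $Z_2$ is $0$, and that of $X_j$ is $\rho x$.
Applying $F_g$, we see that for almost every $u\in(0,1)$ the unique median of $U_j$ given $U_i=u$ is
\begin{equation*}
 m(u):=F_g\big(\rho\,Q_g(u)\big).
\end{equation*}
Since $m$ is continuous, the law of $\Ub$ determines it on all of $(0,1)$.
Its $n$-th iterate is $m^{\circ n}(u)=F_g\big(\rho^nQ_g(u)\big)$. As $0<|\rho|<1$, $F_g(0)=1/2$ and $F_g'(0)=b$, we get
\begin{equation}
 Q_g(u)=\lim_{n\to\infty}\frac{m^{\circ n}(u)-1/2}{b\,\rho^n},\qquad u\in(0,1).
 \label{koenigs}
\end{equation}
The right-hand side is the same for $g_1$ and $g_2$, so $Q_{g_1}=Q_{g_2}$.
By~(\ref{sklar}), $\Ec_d(\zero,\Sig,g_1)=\Ec_d(\zero,\Sig,g_2)$. Comparing the densities~(\ref{density}) gives $g_1=g_2$ almost everywhere.
\end{proof}

\begin{rem}
It is pointed out in~\cite{DF} that one cross-section $c_{i,j}$ of the copula density, with the other arguments set to $1/2$, is enough to recover $g$.
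For given $\Sig$ and $b$, and under the assumptions of~\cite{DF}, medians give this as well.
Write $\Sig^{-1}=[P_{k,l}]$, suppose $P_{i,j}\neq0$, and order $i,j$ so that $P_{i,i}\leq P_{j,j}$.
Set $\kappa:=-P_{i,j}/P_{j,j}$ and $\gamma:=P_{i,i}-\kappa^2P_{j,j}>0$. Then $0<|\kappa|<1$ and
\begin{equation*}
 |\Sig|^{1/2}\,b^{d-2}\,c_{i,j}\big(F_g(x),F_g(y)\big)f_g(x)f_g(y)=g\big(\gamma x^2+P_{j,j}(y-\kappa x)^2\big).
\end{equation*}
So the measure $c_{i,j}(F_g(x),v)\,dv$ is nonzero exactly when $\gamma x^2<a_g^2$.
It is then finite, because $g$ is continuous at $\gamma x^2$ and $f_g$ is finite, and its unique median is $F_g(\kappa x)$.
Formula~(\ref{koenigs}), with $\kappa$ in place of $\rho$, recovers $F_g$ and hence $f_g$ on that interval of values of $x$.
Taking $y=\kappa x$ above gives $g$ on $[0,a_g^2)$.
\end{rem}

\section{Identifiability for arbitrary generators and correlation matrices}
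\label{sec:general}

When $\Sig=\I_d$, the median curve is constant and says nothing about $g$.
Identifiability holds nonetheless, and it needs no condition on the generator.

\begin{prop}
\label{prop:general}
Let $g$ and $\bar g$ be any two generators. Then $\ME_d(\Sig,g)=\ME_d(\bar\Sig,\bar g)$ if and only if $\Sig=\bar\Sig$ and, for some $\lambda>0$, $\bar g(t)=\lambda^{-d}g(t/\lambda^2)$ for almost every $t$.
In that case, if both generators satisfy~(\ref{normalization}) with the same $b$, then $g=\bar g$ almost everywhere.
\end{prop}

This statement contains Propositions~3 and~4 of~\cite{DF}.
It also covers supports with holes, such as the uniform law on an annulus, and generators with $f_g(0)=\infty$, such as $g(t)\propto t^{-3/4}e^{-t}$ when $d=2$.

\medskip

The idea of the proof comes from optimal transport.
For the quadratic cost, the optimal map between two laws with a common copula acts coordinatewise, whereas between two spherical laws it is radial~\cite{alfonsi,cuesta}.
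The case $\Sig=\I_d$ could therefore be deduced from the uniqueness of monotone transport maps~\cite{mccann}.
More generally, optimal couplings of elliptical laws inherit symmetries from their margins, a fact exploited in~\cite{ansari} to study Wasserstein distances.
We use none of these results. Young's inequality and a reflection are enough, and they need no moments.

\begin{proof}[\bf Proof of Proposition~\ref{prop:general}]
Sufficiency was noted in Section~\ref{sec:median}, and the last assertion follows from $f_{\bar g}(0)=f_g(0)/\lambda$.
For necessity, let $\Ub$ follow the common copula. By~(\ref{quadrant}), $\Sig=\bar\Sig$.
Set $\X:=\vec Q_g(\Ub)$ and $\Y:=\vec Q_{\bar g}(\Ub)$.
Then $Y_k=T(X_k)$ for every $k$, where $T:=Q_{\bar g}\circ F_g$ is an increasing homeomorphism from $(-a_g,a_g)$ onto $(-a_{\bar g},a_{\bar g})$ with $T(0)=0$.
It is enough to prove that $T$ is linear.

\medskip

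First, write $\Sigma_{1,2}=\cos\alpha$ with $0<\alpha<\pi$. Applying~(\ref{planar}) to $(X_1,X_2)$ and to $(Y_1,Y_2)$ gives polar coordinates $(R,\Theta)$ and $(\bar R,\bar\Theta)$. Define the random sinusoids
\begin{equation*}
 \xi(\theta):=R\cos(\Theta-\theta),\qquad \eta(\theta):=\bar R\cos(\bar\Theta-\theta),\qquad\theta\in\Rb.
\end{equation*}
With $\Phi(x):=\int_0^xT(s)\,ds$ and $\Psi(y):=\int_0^yT^{-1}(s)\,ds$, Young's inequality reads
\begin{equation*}
 \Phi(x)+\Psi(y)-xy=\int_{T(x)}^y\big(T^{-1}(s)-x\big)\,ds\geq0,
\end{equation*}
with equality if and only if $y=T(x)$.
Hence $D:=\Phi\circ\xi+\Psi\circ\eta-\xi\eta$ is a nonnegative function of $\theta$.
It vanishes at $0$ and at $\alpha$, where $(\xi,\eta)$ equals $(X_1,Y_1)$ and $(X_2,Y_2)$ respectively.

\medskip

Second, we show that $D$ vanishes on an interval.
Let $J$ be an open interval around $\alpha$ such that $p:=\sin(2\alpha-\tau)$ and $q:=\sin\tau$ are positive for all $\tau\in J$.
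Fix $\tau\in J$ and, for any $h:\Rb\to\Rb$, set
\begin{equation*}
 Lh:=p\,\big\{h(\tau)-h(0)\big\}+q\,\big\{h(\tau-\alpha)-h(\alpha)\big\}.
\end{equation*}
Replacing $h$ by its reflection $\theta\mapsto h(\tau-\theta)$ changes the sign of $Lh$.
So $L$ vanishes on constants and on $\cos(2\theta-\tau)$. Its value on $\sin(2\theta-\tau)$ is $2pq-2qp=0$.
The product $\xi\eta$ is a linear combination of these three functions, so $L(\xi\eta)=0$.
With $A:=L(\Phi\circ\xi)$ and $B:=L(\Psi\circ\eta)$, this gives
\begin{equation}
 A+B=LD=p\,D(\tau)+q\,D(\tau-\alpha)\geq0.
 \label{AB}
\end{equation}
Replacing $\Theta$ by $\tau-\Theta$ preserves the law of $(R,\Theta)$ and reflects $\xi$, so $A$ and $-A$ have the same law.
The same holds for $B$.
Thus $\arctan A+\arctan B$ has mean zero. It is nonnegative by~(\ref{AB}), so $A+B=0$ a.s., and then $D(\tau)=0$ a.s.
Using this for all rational $\tau\in J$, and then continuity, we obtain almost surely
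\begin{equation}
 T\big(R\cos(\Theta-\tau)\big)=\bar R\cos(\bar\Theta-\tau)\quad\text{for every }\tau\in J.
 \label{sinusoid}
\end{equation}

\medskip

Finally, set $h_r(\theta):=T(r\cos\theta)$ for $0<r<a_g$.
By~(\ref{sinusoid}), $h_R$ a.s.\ solves $h''+h=0$ on the open interval $\Theta-J$.
Since $\Theta$ is uniform and independent of $R$, for almost every value $r$ of $R$ the periodic map $h_r$ solves this equation on almost every translate of $-J$, hence on $\Rb$.
Being even, it equals $T(r)\cos\theta$. This means that $T$ is linear on $[-r,r]$.
As $R\geq|X_1|$, such values $r$ can be taken to increase to $a_g$. Therefore $T(x)=\lambda x$ for some $\lambda>0$, and $\Y=\lambda\X$.
\end{proof}

\section{Conclusion}

A meta-elliptical copula always determines its correlation matrix, and it determines its generator up to scale.
In the setting of the theorem of Derumigny and Fermanian, the whole proof is formula~(\ref{koenigs}), which involves a single pair of correlated components.

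\medskip

That formula also suggests an estimator of $Q_g$: estimate the median curve $m$ and iterate it finitely many times.
The number of iterations would have to balance the truncation error against the amplification of noise by $|\rho|^{-n}$.
We have not studied this question.

\begin{thebibliography}{99}

\bibitem{abdous}
B.~Abdous, C.~Genest, B.~R\'emillard, Dependence properties of meta-elliptical distributions, in: P.~Duchesne, B.~R\'emillard (Eds.), Statistical Modeling and Analysis for Complex Data Problems, Springer, New York, 2005, pp.~1--15.

\bibitem{alfonsi}
A.~Alfonsi, B.~Jourdain, A remark on the optimal transport between two probability measures sharing the same copula, Statist. Probab. Lett. 84 (2014) 131--134.

\bibitem{ansari}
J.~Ansari, L.~R\"uschendorf, Quadratic Wasserstein transport for elliptical distributions, arXiv:2611.32773, 2026.

\bibitem{cambanis}
S.~Cambanis, S.~Huang, G.~Simons, On the theory of elliptically contoured distributions, J. Multivariate Anal. 11 (1981) 368--385.

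\bibitem{cuesta}
J.A.~Cuesta-Albertos, L.~R\"uschendorf, A.~Tuero-D\'iaz, Optimal coupling of multivariate distributions and stochastic processes, J. Multivariate Anal. 46 (1993) 335--361.

\bibitem{DF}
A.~Derumigny, J.-D.~Fermanian, Identifiability and estimation of meta-elliptical copula generators, J. Multivariate Anal. 190 (2022) 104962; arXiv:2106.12367.

\bibitem{fang}
H.-B.~Fang, K.-T.~Fang, S.~Kotz, The meta-elliptical distributions with given marginals, J. Multivariate Anal. 82 (2002) 1--16.

\bibitem{genest}
C.~Genest, A.-C.~Favre, J.~B\'eliveau, C.~Jacques, Metaelliptical copulas and their use in frequency analysis of multivariate hydrological data, Water Resour. Res. 43 (2007) W09401.

\bibitem{jimenez}
S.~Jimenez, O.~Laverny, Identifiability of Archimedean copulas under dependent censoring: bounded radial laws and finite atomic estimation, arXiv:2612.26717, 2026.

\bibitem{koenigs}
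G.~Koenigs, Recherches sur les int\'egrales de certaines \'equations fonctionnelles, Ann. Sci. \'Ecole Norm. Sup. (3) 1 (1884), suppl\'ement, 3--41.

\bibitem{mccann}
R.J.~McCann, Existence and uniqueness of monotone measure-preserving maps, Duke Math. J. 80 (1995) 309--323.

\bibitem{nelsen}
R.B.~Nelsen, An Introduction to Copulas, second ed., Springer, New York, 2006.

\bibitem{wysocki}
W.~Wysocki, Constructing Archimedean copulas from diagonal sections, Statist. Probab. Lett. 82 (2012) 818--826.

\end{thebibliography}

\appendix

\section{Two standard facts about elliptical vectors}

We check the facts stated at the start of Section~\ref{sec:median}; see~\cite{cambanis} for the general theory.
Let $\X\sim\Ec_d(\zero,\Sig,g)$, and relabel the components so that $(i,j)=(1,2)$.
In the Cholesky factorization $\Sig=\A\A^\top$, the first two rows of $\A$ are $(1,0,\dots,0)$ and $(\cos\alpha,\sin\alpha,0,\dots,0)$.
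By~(\ref{density}), $\Z:=\A^{-1}\X$ has the density $g(\|\z\|^2)$.
So $(Z_1,Z_2)$ has a rotation-invariant density, and its polar angle $\Theta$ is uniform and independent of its modulus $R$.
Moreover, $0<R\leq\|\Z\|<a_g$ a.s. This proves~(\ref{planar}).

\medskip

The support of $\Z$ is a union of spheres centered at the origin, whose radii have supremum $a_g$.
Hence $Z_1$ gives positive mass to every nonempty open subinterval of $(-a_g,a_g)$, and no mass to the complement of $(-a_g,a_g)$.
Since $Z_1$ has the even density $f_g$, its cdf $F_g$ is an increasing homeomorphism from $(-a_g,a_g)$ onto $(0,1)$, with $F_g(0)=1/2$.

\end{document}
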